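\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\softmax}{\operatorname{softmax}}

\title{A Short Convergence Proof for Knowledge Distillation\\ in Asynchronous P2P Gossip Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peers with different architectures can learn together by gossiping predictions and applying knowledge distillation (KD). Fang et al.\ (2026) proved that, under frozen-kernel, alignment and small-gain hypotheses, the time-averaged stationarity and disagreement of this process are $\mathcal O(1/(\eta T)+\eta+B_f^2+\zeta_f^2)$. Their proof tracks two potentials, a consensus energy and a task risk. We show that the second is unnecessary. The chain rule bounds the task gradient at each instant in terms of the logit step it produces, and the small-gain hypothesis is already strong enough to close this bound. This replaces the whole descent analysis and leaves one scalar recursion. We recover the theorem with none of its four constants increased, under a step-size limit that does not involve the graph. The same recursion gives geometric convergence of the last iterate to a neighbourhood of the same order.
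\end{abstract}

\section{Introduction}
\label{sec:intro}

In gossip learning, peers train on private data and communicate over randomly activated edges of a peer-to-peer (P2P) network. If their models have different shapes, they have no common parameter vector to average. They can still compare predictions on shared inputs, and knowledge distillation (KD) \cite{hinton} turns each comparison into a gradient step.

Fang et al.\ \cite{fang} analysed this process in prediction space. Their main result (Theorem~2 of \cite{fang}) is the bound
\begin{equation}
\frac1T\sum_{t=0}^{T-1}\Big[\E\|\nabla_fF(\bar P^t)\|^2+c\,\Psi_t^f\Big]
\le\frac{C_0}{\eta T}+C_1\eta+C_2B_f^2+C_3\zeta_f^2 .
\label{eq:main}
\end{equation}
Here $F$ is the network risk, $\bar P^t$ the mean prediction, $\Psi_t^f$ the disagreement and $\eta$ the step size. The floors $B_f$ and $\zeta_f$ measure limited capacity and data heterogeneity. Their proof derives one stochastic recursion for a consensus energy and another for a reweighted task risk, and joins the two by a small-gain condition.

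We use only the first recursion. A task step moves the logits of peer $i$ along a vector $u_i$, so it moves the predictions along $S_iu_i$, where $S_i$ is the softmax Jacobian. The hypotheses of \cite{fang} bound $S_iu_i$ from below in terms of the task gradient, and they bound $u_i$ from above in terms of the same gradient. Under the small-gain condition the lower bound has the larger coefficient. Comparing the two therefore controls the gradient at every time by the disagreement and the floors, with no need to follow the risk.

\paragraph{Contributions.}
We give a self-contained proof of \eqref{eq:main} with a single potential. A pointwise inequality (Lemma~\ref{lem:pointwise}) takes the place of the descent lemma. This removes the task potential and its activation weights, the second-order expansion in prediction space, and the estimates of how distillation and teacher lag affect the risk. Proposition~\ref{prop:recover} verifies that the hypotheses of \cite{fang} imply ours and that our constants are no larger. Corollary~\ref{cor:last} adds a last-iterate bound. The argument also shows that the small-gain hypothesis is restrictive, which we discuss in Section~\ref{sec:conclusion}.

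\subsection{Related Work}

\paragraph{Decentralized optimization and gossip SGD.}
Random-edge averaging is analysed in \cite{boyd}. Pairing a consensus estimate with a descent estimate is the usual route to nonconvex rates for decentralized SGD \cite{lian,koloskova}. Weighted quadratic energies are a standard tool for consensus \cite{nedicliu}, and small-gain arguments are used for distributed optimization in \cite{nos}.

\paragraph{Decentralized KD.}
Bistritz, Mann and Bambos \cite{bistritz} prove almost sure stationarity for a different distributed distillation algorithm. Taya et al.\ \cite{taya} prove convergence of an idealized consensus method in function space and use KD to approximate it. The closest work is \cite{fang}, which contains the only earlier proof of \eqref{eq:main} that we know. We take from it the weighted consensus energy, the plan of the contraction estimate, the staleness argument, the lower bound on the kernel quadratic form, and the final passage to $\nabla_fF(\bar P^t)$. All are proved again below.

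\paragraph{Softmax and kernel geometry.}
We shorten the contraction estimate by using the co-coercivity of softmax \cite{gaopavel}, whose sharp constant appears in \cite{nair}. Using a tangent-kernel lower bound to control a function-space gradient pointwise is familiar from Polyak--\L{}ojasiewicz analyses of wide networks \cite{liu}. Our new observation is that a bound of this kind makes the descent half of \cite{fang} redundant.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Important Notations}
We drop the time index $t$ when it is fixed. A bar denotes the average over peers.

\begin{center}
\begin{tabular}{@{}lp{0.74\textwidth}@{}}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$N$, $E$, $\vec E$ & Number of peers, edges, and edges taken in both orientations.\\
$d_{\min}$, $d_{\max}$ & Smallest and largest degree.\\
$\lambda_2$, $\lambda_{\max}$ & Smallest positive and largest Laplacian eigenvalue.\\
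$\mathcal H$, $\mathcal H_z$ & $L^2(\mu;\R^C)$ for a finite reference sample $\mu$ and $C\ge2$ classes, and its subspace with zero class sums. The norm is $\|\cdot\|$.\\
$\|x\|_N^2$ & The peer average $N^{-1}\sum_i\|x_i\|^2$, with inner product $\langle\cdot,\cdot\rangle_N$.\\
$Z_i$, $P_i$, $P_i^T$ & Centered logits, prediction $\softmax(Z_i/\tau)$, and teacher prediction.\\
$J_i$, $S_i$ & Jacobians of $\theta_i\mapsto Z_i$ and of $Z_i\mapsto P_i$.\\
$\Theta_i$, $K_i$ & The kernels $J_iJ_i^*$ and $(S_iJ_i)(S_iJ_i)^*$. The orthogonal projectors onto their ranges are $\Pi_i$ and $\Pi_i^p$.\\
$g_i$, $G_t$ & Gradient $g_i=\nabla_fF_i(P_i)$ of the local risk, and $G_t=\|g\|_N^2$.\\
$u_i$, $U_t$ & Image under $J_i$ of the mean parameter gradient of the private loss, and $U_t=\|u\|_N^2$.\\
$\psi_t^z$, $\psi_t^f$, $\Psi_t^f$ & The disagreements $\|Z-\bar Z\|_N^2$, $\|P-\bar P\|_N^2$ and $\E\psi_t^f$.\\
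\bottomrule
\end{tabular}
\end{center}

\subsection{Core Assumptions}
\label{sec:assumptions}
We list the parts of A1--A10 in \cite{fang} that we use, with the original labels. They concern the process of Section~\ref{sec:system} and hold almost surely at every time. All coefficients are nonnegative.

\paragraph{(A1) Bounded logits.}
Raw logits lie in $[-G_z,G_z]$. On this convex set every class probability is at least $p_{\min}:=e^{-2G_z/\tau}/C\le1/2$.

\paragraph{(A3, A6) Capacity and heterogeneity.}
$B_f^2$ is the mean squared distance from the constrained minimizer of $F$ to the peers' reachable classes, and $\zeta_f^2$ bounds the variance of $\nabla_fF_i(p)$ across peers. As in \cite{fang}, they enter the proof only through A4 and A10.

\paragraph{(A2, A4) Noise and kernel geometry.}
Each $\Theta_i$ is constant in time. For some $\kappa_+\ge\kappa_->0$ and $\underline\kappa_p>0$,
\[
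\kappa_-\Pi_i\preceq\Theta_i\preceq\kappa_+\Pi_i,\qquad K_i\succeq\underline\kappa_p\Pi_i^p .
\]
When the edge $\{i,j\}$ is active, $Z_i$ changes by
\begin{equation}
\Delta_{ij}=-\eta\big[(1-\alpha)u_i+\alpha\tau\Theta_i(P_i-P_j^T)\big]+r_{ij}+\xi_{ij}.
\label{eq:update}
\end{equation}
Given the past and the edge, the remainder $r_{ij}$ is deterministic with $\|r_{ij}\|^2\le R_z\eta^4$, and the noise $\xi_{ij}$ is centered with second moment at most $\sigma_z^2\eta^2$.\footnote{This is the convention of \cite{fang}. If the remainder depends on the batch, move its centered part into $\xi_{ij}$. For $\eta\le1$ this replaces $\sigma_z$ by at most $\sigma_z+\sqrt{R_z}$.}
The task direction is $u_i$ in logit space and, by the chain rule, $S_iu_i$ in prediction space. These satisfy
\begin{align}
U_t&\le c_{z,G}G_t+c_{z,B}B_f^2+c_{z,\zeta}\zeta_f^2,
\label{eq:closure}\\
S_iu_i&=K_ig_i+\delta_i,\qquad
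\|\delta\|_N^2\le\chi_GG_t+\chi_BB_f^2+\chi_\zeta\zeta_f^2 .
\label{eq:fidelity}
\end{align}
Both directions are written $G_i^{\rm task}$ in \cite{fang}. Inequality \eqref{eq:closure} is the form of A4 stated in the proof of their full-event consensus recursion, and \eqref{eq:fidelity} is the form used in their descent lemma.

\paragraph{(A7, A8) Bounded gradients and teacher lag.}
The $g_i$ are uniformly bounded. The teacher is $P_j^T=\sum_{k\ge0}\omega_kP_j^{t-k}$, where the $\omega_k$ are fixed probability weights with $\sum_kk\omega_k\le A_{\rm eff}$, and $P_j^t=P_j^0$ for $t<0$. This is the teacher model in the proof of \cite{fang}. Appendix~\ref{app:proof} also treats a moving average of parameters.

\paragraph{(A10) Task and KD alignment.}
\begin{align}
\|(I-\Pi^p)g\|_N^2&\le\gamma_{\rm task}G_t+\nu_{{\rm task},\Psi}\psi_t^f+\nu_{{\rm task},B}B_f^2,
\label{eq:a10task}\\
\frac1{|\vec E|}\sum_{(i,j)\in\vec E}\|(I-\Pi_i)(P_i-P_j)\|^2&\le\gamma_{\rm KD}\psi_t^z+\nu_{{\rm KD},B}B_f^2 .
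\label{eq:a10kd}
\end{align}

\section{System Architecture}
\label{sec:system}

\subsection{Random-Edge Gossip and the Student Update}
The $N\ge2$ peers form a connected graph, and their parameter vectors $\theta_i$ may have different dimensions. At each event a uniformly random edge $\{i,j\}$ is drawn, independently of the past. Peer $i$ takes a stochastic gradient step of size $\eta$ on
\[
(1-\alpha)\,\ell_{\rm CE}+\alpha\tau^2D_{\rm KL}(P_j^T\,\|\,P_i),\qquad 0<\alpha<1,
\]
with the teacher held fixed. Peer $j$ does the same with the roles exchanged, and the other peers are idle. The logit gradient of the second term is $\alpha\tau(P_i-P_j^T)$, which accounts for the form of \eqref{eq:update}.

\subsection{Network Objective}
The local risk $F_i$ is the expected cross-entropy on the data of peer $i$, and $F=N^{-1}\sum_iF_i$. Following \cite{fang}, we regard $F_i$ as a function of the prediction in $\mathcal H$. Its gradient is $L_f$-Lipschitz on the convex set of predictions with entries at least $p_{\min}$.

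\section{Theoretical Convergence Analysis}
\label{sec:analysis}
The assumptions of Section~\ref{sec:assumptions} are in force throughout. All proofs are in Appendix~\ref{app:proof}.

\subsection{KD Geometry and Staleness}

\begin{lemma}[Softmax geometry]
\label{lem:softmax}
We have $\|S_i\|_{\rm op}\le1/(2\tau)$ and $\psi_t^f\le\psi_t^z/(4\tau^2)$. Moreover,
\[
\langle Z_i-Z_j,P_i-P_j\rangle\ge
\max\Big\{\frac{p_{\min}}\tau\|Z_i-Z_j\|^2,\ 2\tau\|P_i-P_j\|^2\Big\}.
\]
\end{lemma}

\begin{lemma}[Staleness]
\label{lem:lag}
For $\eta\le1$ there is a constant $c_{\rm step}$ with $\E\|P_j^{t+1}-P_j^t\|^2\le c_{\rm step}\eta^2$. For any such constant, $\E\|P_j-P_j^T\|^2\le\bar A\eta^2$, where $\bar A:=c_{\rm step}A_{\rm eff}^2$.
\end{lemma}

\subsection{Global KD Contraction}
Fix $\gamma_0>0$ and write $\|x\|_W^2=\langle x,Wx\rangle$. Our only potential is the consensus energy of \cite{fang}:
\[
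W_i:=\Theta_i^\dagger+\gamma_0(I-\Pi_i),\qquad
V_t:=\min_{z\in\mathcal H_z}\frac1N\sum_i\|Z_i^t-z\|_{W_i}^2,\qquad v_t:=\E V_t .
\]
The spectrum of $W_i$ lies between $m_W:=\min\{\kappa_+^{-1},\gamma_0\}$ and $M_W:=\max\{\kappa_-^{-1},\gamma_0\}$. Hence $m_W\psi_t^z\le V_t\le M_W\psi_t^z$. Also $W_i\Theta_i=\Theta_iW_i=\Pi_i$. Put
\begin{equation}
r_0:=\frac{\alpha p_{\min}\lambda_2}{2M_W|E|},\qquad
q:=\frac{d_{\max}}{|E|}\le1,\qquad
h:=\frac q{r_0}\ge\frac{2M_W}\alpha .
\label{eq:h}
\end{equation}
The last inequality holds because $\lambda_2\le2d_{\max}$ and $p_{\min}\le1/2$.

\begin{lemma}[Random-edge contraction]
\label{lem:contraction}
Suppose that
\begin{equation}
\gamma_{\rm KD}\le\frac{Nm_W^2r_0}{2\alpha^2\tau^2h},\qquad
0<\eta\le\min\Big\{1,\frac1{8\alpha\kappa_+}\Big\}.
\label{eq:thresholds}
\end{equation}
Then
\begin{equation}
v_{t+1}\le(1-r_0\eta)v_t+\eta\big(\Gamma_1\E U_t+C_{\rm KD}B_f^2+C_\eta\eta\big),
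\label{eq:contraction}
\end{equation}
with coefficients
\begin{gather*}
\Gamma_1=\tfrac{21}4hM_W(1-\alpha)^2,\qquad
C_{\rm KD}=\frac{2\alpha^2\tau^2h\,\nu_{{\rm KD},B}}{Nm_W},\\
C_\eta=M_W\sigma_z^2+\tfrac{21}4h\big(M_WR_z+q\alpha^2\tau^2\kappa_+\bar A\big).
\end{gather*}
\end{lemma}

\subsection{The Task Gradient without Descent}
The next inequality concerns a single state of the network. No update is taken, so neither $\eta$ nor the noise appears in it.

\begin{lemma}[Pointwise task bound]
\label{lem:pointwise}
Let $\varepsilon_\delta,\varepsilon_{\rm KD}>0$, and let $s$ be any uniform bound on $\|S_i\Pi_i\|_{\rm op}$, for example $1/(2\tau)$. Almost surely,
\begin{equation}
aG_t\le\Gamma_2U_t+bV_t+D_BB_f^2+D_\zeta\zeta_f^2,
\label{eq:pointwise}
\end{equation}
with coefficients
\begin{gather*}
a=(1-\alpha)\Big[\underline\kappa_p(1-\gamma_{\rm task})-\frac{\varepsilon_\delta}2-\frac{\chi_G}{2\varepsilon_\delta}\Big]-\frac{\alpha\varepsilon_{\rm KD}}2,
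\qquad
\Gamma_2=\frac{(1-\alpha)^2s^2}{2\alpha\varepsilon_{\rm KD}},\\
b=\frac{(1-\alpha)\underline\kappa_p\nu_{{\rm task},\Psi}}{4\tau^2m_W},\qquad
D_B=(1-\alpha)\Big[\underline\kappa_p\nu_{{\rm task},B}+\frac{\chi_B}{2\varepsilon_\delta}\Big],\qquad
D_\zeta=\frac{(1-\alpha)\chi_\zeta}{2\varepsilon_\delta}.
\end{gather*}
\end{lemma}

\subsection{Main Bound}

\begin{theorem}[Main convergence result]
\label{thm:main}
Assume \eqref{eq:thresholds}. Suppose that for some $\lambda>0$, with $\Lambda:=\lambda\Gamma_1+\Gamma_2$,
\begin{equation}
c_G:=a-\Lambda c_{z,G}>0,\qquad c_V:=\lambda r_0-b>0 .
\label{eq:gain}
\end{equation}
Then \eqref{eq:main} holds for every $c>0$ and $T\ge1$, with
\begin{gather*}
(C_0,C_1,C_2,C_3)=K_*\,(\lambda v_0,\ K_\eta,\ K_B,\ K_\zeta),\qquad
K_*=\max\Big\{\frac2{c_G},\frac{2L_f^2+c}{4\tau^2m_Wc_V}\Big\},\\
K_\eta=\lambda C_\eta,\qquad
K_B=D_B+\lambda C_{\rm KD}+\Lambda c_{z,B},\qquad
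K_\zeta=D_\zeta+\Lambda c_{z,\zeta}.
\end{gather*}
\end{theorem}

\begin{proposition}[Recovery of the original theorem]
\label{prop:recover}
The thresholds and small-gain condition of \cite{fang}, recalled in Appendix~\ref{app:coefficients}, imply \eqref{eq:thresholds} and \eqref{eq:gain} with the same $\lambda,\varepsilon_\delta,\varepsilon_{\rm KD}$ and a suitable $s$. Each of the resulting constants $C_0,\dots,C_3$ is at most its counterpart in \cite{fang}.
\end{proposition}

Theorem~\ref{thm:main} and Proposition~\ref{prop:recover} together give the main theorem of \cite{fang}. Since only one potential is involved, the time average can also be removed.

\begin{corollary}[Last iterate]
\label{cor:last}
Under the hypotheses of Theorem~\ref{thm:main}, almost surely
\begin{equation}
c_GG_t\le bV_t+K_BB_f^2+K_\zeta\zeta_f^2 .
\label{eq:static}
\end{equation}
With $\Phi:=K_\eta\eta+K_BB_f^2+K_\zeta\zeta_f^2$, every $t\ge0$ satisfies
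\[
\E\|\nabla_fF(\bar P^t)\|^2+c\,\Psi_t^f
\le K_*\Big[\lambda r_0v_0\,e^{-c_V\eta t/\lambda}+\Big(1+\frac{\lambda r_0}{c_V}\Big)\Phi\Big].
\]
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}
The convergence theorem for asynchronous P2P distillation follows from one consensus recursion and one pointwise inequality. No estimate of the change in task risk is needed, and omitting it costs nothing in the hypotheses or the constants.

\subsubsection*{Limitations and Future Work}
We inherit the frozen-kernel and alignment assumptions of \cite{fang} and do not verify them for trained networks. The gain condition \eqref{eq:gain} holds when $a>0$ and $c_{z,G}$ is small enough, but \eqref{eq:static} shows how much it demands. For instance, if $\nu_{{\rm task},\Psi}=0$, then $G_t$ is of order $B_f^2+\zeta_f^2$ from the first event onward. By Proposition~\ref{prop:recover} the same is true under the hypotheses of \cite{fang}. In both theorems, therefore, the transient is the time needed to reach agreement. A result for peers that already agree but have gradients far above these floors would need a different hypothesis.

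\appendix

\section{Explicit Coefficients of the Original Theorem}
\label{app:coefficients}
This section records hypotheses and definitions from \cite{fang} in our notation. They are used only in Proposition~\ref{prop:recover}. A superscript $\circ$ distinguishes their constants from ours.

\paragraph{Thresholds and small gain.}
Their theorem requires $\eta\le1$ and
\begin{equation}
\gamma_{\rm KD}\le\frac{N(p_{\min}/\tau)^2\lambda_2^2m_W^2}{8M_W^2d_{\max}|E|},\qquad
\eta\alpha\kappa_+\le\frac{p_{\min}\lambda_2m_W}{4\lambda_{\max}M_W}.
\label{eq:oldthresholds}
\end{equation}
The second inequality is their condition $w\le a_W/(8b_W)$ written out. We do not need their other restrictions on $\eta$. Their small-gain condition asks for $\lambda>0$ with
\[
c_G^\circ:=a_F-\lambda C_G>0,\qquad c_V^\circ:=\lambda r_0-b_F>0 .
\]

\paragraph{Recursion coefficients.}
Let $H_{\max}$ be their uniform bound on the norm of $H_i=\tau S_iJ_iJ_i^*=\tau S_i\Theta_i$. The coefficients constructed in their descent lemma satisfy
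\begin{equation}
a_F=\frac a2>0,\qquad
b_F\ge b+\frac{\alpha H_{\max}^2\lambda_{\max}}{2\tau^2\varepsilon_{\rm KD}d_{\min}m_W},\qquad
D_B^\circ\ge D_B,\qquad D_\zeta^\circ\ge D_\zeta .
\label{eq:olddescent}
\end{equation}
Here $a$ is their $d_{\rm task}$, and the term added to $b$ is their $\alpha C_{\rm KD,V}$. Their $H_1$ equals $2h$, so their consensus coefficients are
\begin{equation}
\begin{gathered}
C_G=\Gamma^\circ c_{z,G},\qquad
C_B=C_{\rm KD}+\Gamma^\circ c_{z,B},\qquad
C_\zeta=\Gamma^\circ c_{z,\zeta},\\
\Gamma^\circ=3M_W(1-\alpha)^2(2h+2\eta_{\max})\ge6hM_W(1-\alpha)^2 .
\end{gathered}
\label{eq:oldconsensus}
\end{equation}

\paragraph{Final constants.}
Their constants are $K_*^\circ(\mathcal L_0,K_\eta^\circ,K_B^\circ,K_\zeta^\circ)$. The factor $K_*^\circ$ is our formula for $K_*$ evaluated at $c_G^\circ,c_V^\circ$, and
\begin{equation}
\begin{gathered}
\mathcal L_0\ge\lambda v_0,\qquad
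K_B^\circ=D_B^\circ+\lambda C_B,\qquad
K_\zeta^\circ=D_\zeta^\circ+\lambda C_\zeta,\\
K_\eta^\circ\ge\lambda\big[M_W\sigma_z^2+6h(M_WR_z+q\alpha^2\tau^2\kappa_+\bar A)\big],
\end{gathered}
\label{eq:oldfinal}
\end{equation}
where $R_z$ takes their value $L_\Theta^2G_{\theta,4}^4/4$.

\begin{remark}
The summary list of coefficients in \cite{fang} differs from the proofs there in a few entries. For example, it fixes particular values in \eqref{eq:closure}, and it places the $\chi_G$ term in $b_F$ although A4 attaches that term to $G_t$. We use the values that the proofs establish. One could also read the small-gain condition as assuming both one-step recursions with unspecified coefficients. On that reading only the final addition and summation in the proof of Theorem~\ref{thm:main} remain to be done.
\end{remark}

\section{Convergence Proof}
\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:softmax}]
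At one reference point the softmax Jacobian is $\tau^{-1}(\operatorname{diag}p-pp^\top)$. This matrix is symmetric, annihilates constant vectors, and has quadratic form $\tau^{-1}\min_{m\in\R}\sum_kp_k(x_k-m)^2$. The minimum is at least $p_{\min}|x|^2$ when $\sum_kx_k=0$. It is always at most $(\max x-\min x)^2/4\le|x|^2/2$. Thus $\|S_i\|_{\rm op}\le1/(2\tau)$, and $Z\mapsto\softmax(Z/\tau)$ is $1/(2\tau)$-Lipschitz. Since the mean minimizes the mean squared distance,
\[
\psi_t^f\le\|P-\softmax(\bar Z/\tau)\|_N^2\le\psi_t^z/(4\tau^2).
\]
Integrating the Jacobian along a segment gives $P_i-P_j=A(Z_i-Z_j)$, where $A$ is symmetric on $\mathcal H_z$ with spectrum in $[p_{\min}/\tau,1/(2\tau)]$. The last claim follows from $A\succeq(p_{\min}/\tau)I$ and $A\succeq2\tau A^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lag}]
By A7 and \eqref{eq:closure}, the bracket in \eqref{eq:update} is bounded. Hence $\E\|\Delta_{ij}\|^2=\mathcal O(\eta^2)$, and $c_{\rm step}$ exists because softmax is Lipschitz. The triangle inequality in $L^2$ then gives
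\[
\big(\E\|P_j-P_j^T\|^2\big)^{1/2}\le\sum_k\omega_k\,k\sqrt{c_{\rm step}}\,\eta\le A_{\rm eff}\sqrt{c_{\rm step}}\,\eta .\qedhere
\]
\end{proof}

\begin{remark}
The lemma also holds, with another $\bar A$, for an exponential moving average of parameters with decay $\beta$. Here we use two further parts of A4 in \cite{fang}: the Jacobian is Lipschitz, and an active step satisfies $\E\|\Delta\theta_j\|^2\le G_{\theta,4}^2\eta^2$. The gap $y=\theta_j-\theta_j^{\rm EMA}$ starts at zero and becomes $\beta(y+\Delta\theta_j)$ at each activation. Convexity gives $\|\beta(y+\Delta\theta_j)\|^2\le\beta\|y\|^2+\|\Delta\theta_j\|^2/(1-\beta)$, so $\E\|y\|^2\le G_{\theta,4}^2\eta^2/(1-\beta)^2$ by induction. Finally $\|P_j-P_j^T\|=\mathcal O(\|y\|)$, by Taylor's theorem if $\|y\|\le1$ and by boundedness otherwise.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Let $z$ attain the minimum in $V_t$, and put $Q_i=Z_i-z$ and $D_{ij}=P_i-P_j$. Write \eqref{eq:update} as $\Delta_{ij}=-\eta(k_{ij}+e_{ij})+\xi_{ij}$, where
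\[
k_{ij}=\alpha\tau\Theta_iD_{ij},\qquad
e_{ij}=(1-\alpha)u_i+\alpha\tau\Theta_i(P_j-P_j^T)-r_{ij}/\eta .
\]
Define the edge average $\Av x:=(N|E|)^{-1}\sum_{(i,j)\in\vec E}\E x_{ij}$. Inside $\Av$, the symbols $Q$, $W$ and $\Pi$ carry the index $i$. If $x_{ij}\ge0$ depends on one endpoint only, then $\Av x$ is at most $q$ times its expected peer average. In particular $\Av\|Q\|_W^2\le qv_t=hr_0v_t$. Young's inequality therefore gives, for any vectors $x_{ij}$ and any $\rho>0$,
\begin{equation}
2|\Av\langle Q,Wx\rangle|\le\rho r_0v_t+\frac h\rho\,\Av\|x\|_W^2 .
\label{eq:young}
\end{equation}
Bound $V_{t+1}$ by keeping the centre $z$, and expand the squares at the two active endpoints. The noise is centered and $\Av1=2/N\le1$, so
\begin{equation}
\frac{v_{t+1}-v_t}\eta\le-2\Av\langle Q,Wk\rangle-2\Av\langle Q,We\rangle+\eta\Av\|k+e\|_W^2+M_W\sigma_z^2\eta .
\label{eq:expand}
\end{equation}

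Set $\mathcal E:=\alpha\tau\Av\langle Q,D\rangle$. Pairing the two orientations of each edge gives $\mathcal E=\frac{\alpha\tau}2\Av\langle Z_i-Z_j,D_{ij}\rangle$. The two lower bounds of Lemma~\ref{lem:softmax}, with the definition of $\lambda_2$ and the identity $\Theta_iW_i\Theta_i=\Theta_i$, yield
\begin{equation}
\mathcal E\ge\frac{\alpha p_{\min}\lambda_2}{|E|}\,\E\psi_t^z\ge2r_0v_t,
\qquad
\Av\|k\|_W^2\le\alpha^2\tau^2\kappa_+\Av\|D\|^2\le\alpha\kappa_+\mathcal E .
\label{eq:energy}
\end{equation}

We now bound the first three terms on the right of \eqref{eq:expand}. For the first, $Wk=\alpha\tau D-\alpha\tau(I-\Pi)D$. Apply \eqref{eq:young} with $\rho=1$ and $x=\alpha\tau W^{-1}(I-\Pi)D$, and then use \eqref{eq:a10kd} and \eqref{eq:thresholds}:
\begin{align*}
-2\Av\langle Q,Wk\rangle
&\le-2\mathcal E+r_0v_t+\frac{2\alpha^2\tau^2h}{Nm_W}\Big(\frac{\gamma_{\rm KD}}{m_W}v_t+\nu_{{\rm KD},B}B_f^2\Big)\\
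&\le-2\mathcal E+2r_0v_t+C_{\rm KD}B_f^2 .
\end{align*}
For the second, use \eqref{eq:young} with $\rho=2/3$. For the third, use \eqref{eq:energy} and $\eta\le1/(8\alpha\kappa_+)\le M_W/(8\alpha)\le h/16$. This gives
\begin{align*}
-2\Av\langle Q,We\rangle&\le\tfrac23r_0v_t+\tfrac32h\,\Av\|e\|_W^2,\\
\eta\Av\|k+e\|_W^2&\le\tfrac43\eta\Av\|k\|_W^2+4\eta\Av\|e\|_W^2\le\tfrac16\mathcal E+\tfrac14h\,\Av\|e\|_W^2 .
\end{align*}
By \eqref{eq:energy}, $-\frac{11}6\mathcal E+\frac83r_0v_t\le-r_0v_t$. Adding the three bounds, we obtain
\[
\frac{v_{t+1}-v_t}\eta\le-r_0v_t+C_{\rm KD}B_f^2+\tfrac74h\,\Av\|e\|_W^2+M_W\sigma_z^2\eta .
\]
Finally, $e$ is a sum of three vectors, so Lemma~\ref{lem:lag} gives
\[
\Av\|e\|_W^2\le3\big[M_W(1-\alpha)^2\E U_t+(q\alpha^2\tau^2\kappa_+\bar A+M_WR_z)\eta^2\big].
\]
Since $\eta^2\le\eta$, this proves \eqref{eq:contraction}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
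The vector $u_i$ lies in the range of $J_i$, which is the range of $\Pi_i$, so $\|S_iu_i\|\le s\|u_i\|$. By \eqref{eq:a10task}, the lower bound on $K_i$, and \eqref{eq:fidelity},
\begin{align*}
\underline\kappa_p\big[(1-\gamma_{\rm task})G_t-\nu_{{\rm task},\Psi}\psi_t^f-\nu_{{\rm task},B}B_f^2\big]
&\le\langle g,Kg\rangle_N=\langle g,Su-\delta\rangle_N\\
&\le s\sqrt{G_tU_t}+\frac{\varepsilon_\delta}2G_t+\frac{\|\delta\|_N^2}{2\varepsilon_\delta}.
\end{align*}
Multiply by $1-\alpha$ and use $(1-\alpha)s\sqrt{G_tU_t}\le\frac12\alpha\varepsilon_{\rm KD}G_t+\Gamma_2U_t$. Inserting the bound on $\|\delta\|_N^2$ and $\psi_t^f\le V_t/(4\tau^2m_W)$ gives \eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add $\lambda$ times \eqref{eq:contraction} to $\eta$ times the expectation of \eqref{eq:pointwise}. Bound the resulting term $\eta\Lambda\E U_t$ by \eqref{eq:closure}. With $\Phi=K_\eta\eta+K_BB_f^2+K_\zeta\zeta_f^2$, this gives
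\begin{equation}
\eta\,(c_G\E G_t+c_Vv_t)\le\lambda(v_t-v_{t+1})+\eta\Phi .
\label{eq:onestep}
\end{equation}
Since $\|\nabla_fF_i(\bar P)\|\le\|g_i\|+L_f\|P_i-\bar P\|$, Jensen's inequality gives
\begin{equation}
\E\|\nabla_fF(\bar P^t)\|^2+c\,\Psi_t^f\le2\E G_t+(2L_f^2+c)\Psi_t^f\le K_*(c_G\E G_t+c_Vv_t).
\label{eq:transfer}
\end{equation}
Sum \eqref{eq:onestep} over $t<T$, use $v_T\ge0$, and divide by $\eta T$. With \eqref{eq:transfer} this is \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recover}]
By \eqref{eq:h}, the bounds on $\gamma_{\rm KD}$ in \eqref{eq:thresholds} and \eqref{eq:oldthresholds} are equal. The bound on $\eta\alpha\kappa_+$ in \eqref{eq:oldthresholds} is at most $p_{\min}/4\le1/8$. Thus \eqref{eq:thresholds} holds.

Since $S_i\Pi_i=H_iW_i/\tau$, we may take $s=H_{\max}M_W/\tau$. The mean Laplacian eigenvalue is the mean degree, so $\lambda_{\max}\ge d_{\min}$. Together with $c_V^\circ>0$, $q\le1$ and \eqref{eq:olddescent}, this gives
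\[
\lambda>\frac{b_F}{r_0}\ge hb_F\ge\frac{h\alpha H_{\max}^2}{2\tau^2\varepsilon_{\rm KD}M_W}.
\]
Multiply by $hM_W(1-\alpha)^2$ and use $h\ge2M_W/\alpha$ on the right. The result is $\lambda hM_W(1-\alpha)^2\ge4\Gamma_2$. Therefore
\[
\Lambda=\lambda\Gamma_1+\Gamma_2\le\big(\tfrac{21}4+\tfrac14\big)\lambda hM_W(1-\alpha)^2\le\lambda\Gamma^\circ .
\]
Now \eqref{eq:olddescent} and \eqref{eq:oldconsensus} give $c_G\ge c_G^\circ>0$ and $c_V\ge c_V^\circ>0$. Hence \eqref{eq:gain} holds and $K_*\le K_*^\circ$. By \eqref{eq:oldfinal}, we also have $\lambda v_0\le\mathcal L_0$, $K_\eta\le K_\eta^\circ$, $K_B\le K_B^\circ$ and $K_\zeta\le K_\zeta^\circ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:last}]
Replace $\Gamma_2$ by the larger $\Lambda$ in \eqref{eq:pointwise} and insert \eqref{eq:closure}. This gives \eqref{eq:static}. Dropping $G_t$ from \eqref{eq:onestep} gives $v_{t+1}\le(1-c_V\eta/\lambda)v_t+\eta\Phi/\lambda$, where $0<c_V\eta/\lambda\le r_0\eta\le q/16<1$. Hence $v_t\le v_0e^{-c_V\eta t/\lambda}+\Phi/c_V$. By \eqref{eq:static} and $b+c_V=\lambda r_0$, the right side of \eqref{eq:transfer} is at most $K_*(\lambda r_0v_t+\Phi)$, and the claim follows.
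\end{proof}

\end{document}
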